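# How Many Leaders Does It Take? A Logarithmic Barrier for Monotone Order-based Rules against Timing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The `2-Prop` mechanism of Rasheed, Desai and Gujar discourages late blocks by letting two proposers race and paying them according to the order in which attestors receive their blocks. Its guarantee is proved for identical networks. We ask how far this idea can go when networks differ and $k$ proposers may be used.

Let the attestation window have length 1, and let a block delayed by $\delta$ be worth $1+c\delta$, for a fixed $c>0$. Consider any anonymous rule that sees only arrival orders, does not pay more for a later position, and leaves at least a fixed expected share $\theta>0$ of the confirmed block to its author. When delays lie on a grid, however fine, we construct latencies and an equilibrium in which the confirmed block has expected delay $\Omega(1/\log k)$. Guaranteeing delay $\varepsilon$ with such a rule therefore takes $\exp(\Omega(1/\varepsilon))$ proposers.

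The bound is tight. Suppose prompt blocks always meet the deadline and the grid is sufficiently fine. Then a harmonic lottery over arrival positions has delay at most $(1-\frac{\ln(1+c)}{c}+o(1))/\ln k$ in every correlated equilibrium. For $\theta=1$, the two bounds agree in the leading constant.

## 1 Introduction

**Timing Games in Leader-based Consensus.** In each slot of a leader-based blockchain, a proposer broadcasts a block and attestors sign it if it arrives before a deadline. Fees and maximal extractable value (MEV) keep accumulating during the slot. A well-connected proposer therefore gains by publishing late, at its successor's expense [2, 3].

Rasheed, Desai and Gujar [1] counter this with competition. Their mechanism, `2-Prop`, appoints two proposers and confirms one of their blocks at random. The value is divided according to how many attestors saw each block first. They show that prompt proposal is a Nash equilibrium when both proposers have the same latency density, supported within the attestation window, and $c\le1$.

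**Why the Heterogeneous Case Matters.** Validators have different networks. For this case the evidence in [1] is numerical: in the Gamma configurations tested, the faster proposer waits only if its rival is very slow. In general, however, an arrival order does not reveal the gaps between arrivals, and a proposer can wait inside a gap undetected. The natural remedy is to add proposers. With $k$ arrivals the average gap is about $1/k$, so one might hope for delay of that order.

**Challenges.** A lower bound must cover all ways of aggregating votes, selecting a block and sharing its value. An upper bound must cover arbitrary densities, mixed strategies and blocks that miss the quorum. Neither can rely on computing equilibria, which is already difficult for two proposers.

**Our Approach.** For the lower bound, we compare what each proposer can secure unilaterally with the total value available. Rewards must fall quickly with the arrival position to deter overtaken proposers from waiting, yet no small group of positions may hold much of the reward. We show that a rule cannot satisfy both demands well on all $\log k$ scales of position. Rewards inversely proportional to position give the best compromise. We analyze them with random deviations and a potential function.

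**Contributions.** Write $\varphi(x)=x-\ln(1+x)$, $\kappa=\varphi(c)/c$ and $H_k=\sum_{j\le k}1/j$. Throughout, attestors report honestly and prompt blocks meet the deadline.

(i) On a grid of step $\zeta\le 1/2$, every anonymous monotone order-based rule whose confirmed author keeps an expected share at least $\theta$ has worst-case equilibrium delay at least $\varphi(\theta c(1-\zeta))/(cH_k)$ (Theorem 2). `2-Prop` is such a rule, with $\theta=1/2$.

(ii) A rule with $\theta=1$, which we call `H-Prop`, has delay at most $(\kappa+o(1))/\ln k$ in every correlated equilibrium. This holds in continuous time and for $\zeta\le(\ln k)^{-4}$ (Theorem 3), and it matches (i) for $\theta=1$.

(iii) For large $k$, `H-Prop` keeps prompt proposal as an equilibrium for identical proposers (Theorem 1).

(iv) The barrier in (i) persists for randomly drawn committees. It becomes $\Omega(1/\log q)$ if the rule uses the order of only the first $q\ge2$ arrivals at each attestor (Section 5).

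**Organization of the paper.** Section 2 gives the model and Section 3 defines `H-Prop`. Section 4 contains the main results and Section 5 their extensions and limits. Section 6 reviews related work and Section 7 concludes. Two proofs are deferred to Appendix A.

## 2 The Model and Preliminaries

We use the model of [1] with $k\ge2$ proposers.

### 2.1 Blockchain

A slot has proposers $P_1,\dots,P_k$, a committee of $n$ attestors and a threshold $1\le\mathsf K\le n$. The attestation deadline is at time 1. Proposer $P_i$ publishes its block $B_i$ at a time $\delta_i\in[0,1]$, its *delay*. The block is worth $V(\delta_i)=1+c\delta_i$, where $c>0$.

An attestor's *ballot* lists, in order of arrival, the blocks it received by the deadline. A block is *eligible* if it appears on at least $\mathsf K$ ballots.

**Practical Parameters.** Ethereum's window is 4 seconds. In our units, [1] assumes $c\le1$, measures $c\approx0.12$, and computes equilibria on a grid of step $1/80$.

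### 2.2 Network Model

Block $B_i$ reaches attestor $a$ at time $\delta_i+X_{ia}$. The latencies $X_{ia}$ are independent, and $X_{ia}$ has density $f_i$. As in [1, Theorem 1], each $f_i$ is supported in $[0,1]$, but here the densities may differ. Proposers know the densities and choose their delays before the latencies are drawn. Ties have probability zero and are ignored.

### 2.3 Game Theory

Delays lie either in $S^0=[0,1]$ or, as in the heterogeneous analysis of [1], on a grid $S^\zeta=\{0,\zeta,\dots,1\}$ with $1/\zeta$ an integer. Let $U_i$ be the expected payment to $P_i$.

**Definition 1.** A random delay profile $\delta$ is a *correlated equilibrium* if
$$\mathbb E\,U_i(\sigma(\delta_i),\delta_{-i})\le\mathbb E\,U_i(\delta)$$
for every $i$ and every measurable map $\sigma$ from the strategy set to itself. It is a *coarse correlated equilibrium* if this holds for constant $\sigma$.

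Every Nash equilibrium, pure or mixed, satisfies both conditions.

### 2.4 Order-based Rules

**Definition 2.** An *order-based rule* uses only the ballots and its own randomness. It confirms at most one eligible block. It pays nonnegative fractions of that block's value, totalling at most 1, to proposers of eligible blocks. It is *anonymous* if relabelling the proposers relabels the distribution of outcomes accordingly.

Call the ballots *unanimous* if they all list all $k$ blocks in the same order. Consider an anonymous rule on unanimous ballots. Let $\rho_{r'}$ be the probability that it confirms the block in position $r'$. Let $\alpha_{rr'}$ be the expected fraction of that block's value paid to the proposer in position $r$, counted as zero when the block is not confirmed. Then
$$\sum_r\alpha_{rr'}\le\rho_{r'},\qquad\sum_{r'}\rho_{r'}\le1.\tag{1}$$
Position $r$ has *total share* $u_r=\sum_{r'}\alpha_{rr'}$ and *own share* $b_r=\alpha_{rr}$. A proposer in position $r$ with delay $\delta$ earns at least $u_r+c\delta b_r$, with equality if its rivals are prompt.

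**Definition 3.** The rule is *monotone* if $u_r+c\delta b_r$ is nonincreasing in $r$ for every $\delta\in[0,1]$. Its *retention* is $\sum_rb_r$.

Both notions concern unanimous ballots only, so they do not restrict how disagreements are resolved. Retention is the expected share of the confirmed block that goes to its author. At retention zero an author has no stake in filling its block, which is why [1] rejects passing fees to the next proposer.

`2-Prop` is monotone, with $u=(1,0)$, $b=(\frac12,0)$ and retention $\frac12$. Confirming the eligible block with the most first places and paying only its author is monotone with retention 1. So is doing the same with a uniformly random eligible block.

## 3 Our Approach

### 3.1 Proposed Solution `H-Prop`

Put
$$s=\lceil(\ln k)^4\rceil,\qquad w_r=\frac1{r+s},\qquad W_m=\sum_{r=1}^mw_r.$$
The shift $s$ keeps any single position from carrying much weight. Note that $W_k\sim\ln k$.

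**Block Proposition and Voting.** Each proposer broadcasts one block, and each attestor submits its ballot.

**Block Confirmation.** Sample an attestor uniformly and delete the ineligible blocks from its ballot. Call the result the *list*, and let $m$ be its length.

- If $m\ge1$, confirm the block in position $r$ with probability $w_r/W_m$.
- If $m=0$, confirm a uniformly random eligible block, if there is one.

**Proposer Rewards.** The author of the confirmed block keeps its whole value. The protocol therefore never has to measure or redistribute MEV.

`H-Prop` is anonymous and monotone, with $u_r=b_r=w_r/W_k$ and retention 1. It does not depend on $c$ or on the densities.

### 3.2 Latency Game with $k$ Proposers

A rule and densities $f_1,\dots,f_k$ define the Latency Game $\Gamma^\zeta$ with strategy set $S^\zeta$, where $\zeta=0$ means continuous time. The *delay of an equilibrium* is
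$$D=\mathbb E\sum_i\delta_i\,\mathbf 1\{B_i\text{ is confirmed}\}.$$
Thus $cD$ is the expected value taken from the next slot.

A proposer *forfeits* if it picks a delay at which its block almost surely reaches no attestor in time. Forfeiting pays zero, so it is never better than any other action.

## 4 Analysis of the Latency Game

### 4.1 Basic Results

The first lemma drives the lower bound, and the second drives the upper bound.

**Lemma 1.** *Let $u_r,\beta_r\ge0$ for $1\le r\le k$, with $\sum_r u_r\le1$ and $\sum_r\beta_r\ge x\ge0$. Put*
$$G_j=\sum_{r\le j}(u_j+\beta_j-u_r)_+.$$
*Then $\sum_{j\le k}G_j/j\ge\varphi(x)$.*

*Proof.* Let $p_0=1/(1+x)$. For $r\le j$ define
$$\lambda_{rj}=\int_{p_0}^1j\binom{j-1}{r-1}p^{r-1}(1-p)^{j-r}\,dp.$$
The integrand is a Beta density, so $\lambda_{rj}\in[0,1]$. The binomial theorem and the identity $\sum_{j\ge r}\binom{j-1}{r-1}(1-p)^{j-r}=p^{-r}$ give
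$$\sum_{r=1}^j\frac{\lambda_{rj}}j=1-p_0,\qquad\sum_{j=r}^\infty\frac{\lambda_{rj}}j=\ln\frac1{p_0}.$$
Hence
$$\sum_{j\le k}\frac{G_j}j\ \ge\sum_{r\le j\le k}\frac{\lambda_{rj}}j(u_j+\beta_j-u_r)\ \ge\ (1-p_0)x-\Big(\ln\frac1{p_0}-(1-p_0)\Big)\sum_ru_r.$$
The last bracket is nonnegative. The right side is therefore at least $(1-p_0)(1+x)-\ln(1+x)=\varphi(x)$. ∎

**Lemma 2.** *Let $0<t_1<\dots<t_m\le1$, let $0\le y_r\le t_r$, and let $\eta>0$. Put*
$$z_r=\frac1\eta\sum_{r'<r}w_{r'}e^{-(t_r-t_{r'})/\eta}.$$
*Then*
$$\sum_{r\le m}w_ry_r\Big(2-\frac{V(y_r)z_r}c\Big)\le\kappa+2c\eta+\frac{1+c}{2c\eta s}.$$

*Proof.* For $t\in[0,1]$ and $z\ge0$, let $h(t,z)=\max_{0\le y\le t}y\,(2-V(y)z/c)$. This function is nondecreasing in $t$ and $\frac{1+c}c$-Lipschitz in $z$. It also satisfies
$$0\le h(t,z)\le(2-z/c)_+,\qquad z\,h(t,z)\le\max_{y\le t}\frac{cy}{V(y)}=\frac{ct}{1+ct}.\tag{2}$$
The last inequality uses $2z-Vz^2/c\le c/V$. Define
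$$z(t)=\frac1\eta\sum_{r:\,t_r\le t}w_re^{-(t-t_r)/\eta},\qquad\Phi(t)=\eta\int_0^{z(t)}h(t,\omega)\,d\omega.$$
Then $\Phi(0)=0$, and $\Phi(1)\le2c\eta$ by (2).

At $t_r$, the function $z$ jumps from $z_r$ to $z_r+w_r/\eta$. By the Lipschitz bound, $\Phi$ jumps by at least
$$w_rh(t_r,z_r)-\frac{(1+c)w_r^2}{2c\eta}.$$

Between jumps, $\eta z'=-z$. If $(t,t']$ contains no jump, monotonicity of $h$ in its first argument and (2) give
$$\Phi(t)-\Phi(t')\le\eta\int_{z(t')}^{z(t)}h(t,\omega)\,d\omega=\int_t^{t'}z(\tau)\,h(t,z(\tau))\,d\tau\le\int_t^{t'}\frac{c\tau}{1+c\tau}\,d\tau.$$
So between jumps $\Phi$ loses at most $\int_0^1\frac{c\tau}{1+c\tau}d\tau=\kappa$ in total, and the jumps sum to at most $\kappa+2c\eta$.

Finally, $\sum_rw_r^2\le1/s$, and the $r$th summand in the lemma is at most $w_rh(t_r,z_r)$. ∎

### 4.2 Utility Computation

**Two-speed instances.** Fix $\zeta>0$ and a gap $\ell\in S^\zeta$ with $0<\ell\le1-\zeta$. Choose disjoint open intervals $J_1<\dots<J_k$ inside $(0,\zeta)$. In instance $\mathcal I_j$, for $1\le j\le k$:

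- each *fast* proposer $i\le j$ has latency uniform on $J_i$;
- each *slow* proposer $i>j$ has latency uniform on $\ell+J_i$.

These densities are unimodal and satisfy the peakedness condition of [1]. Any other densities on the same intervals would also work.

**Lemma 3.** *Take an anonymous monotone order-based rule, and define $G_j$ as in Lemma 1 with $\beta_r=c\ell b_r$. On $\mathcal I_j$, the game $\Gamma^\zeta$ has a Nash equilibrium without forfeits. Every coarse correlated equilibrium without forfeits satisfies $cD\ge G_j$.*

*Proof.* Delete the forfeiting actions. The remaining finite game has a mixed Nash equilibrium. It is also an equilibrium of $\Gamma^\zeta$, because forfeits pay zero.

All arrival times of $B_i$ lie in one translate of $J_i$ by a multiple of $\zeta$. The translates of different proposers are disjoint, and none contains the deadline. So the ballots are unanimous whenever nobody forfeits. By (1),
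$$\sum_i\mathbb E\,U_i\le\sum_ru_r+cD.\tag{3}$$

Consider two deviations, neither of which forfeits.

- If $P_i$ plays 0, only $P_1,\dots,P_{i-1}$ can precede it. By monotonicity it earns at least $u_i$.
- If a fast $P_i$ plays $\ell$, it still precedes every slow proposer. Its position is at most $j$, so it earns at least $u_j+c\ell b_j$.

Therefore $\mathbb E\,U_i\ge u_i$ for $i>j$, and $\mathbb E\,U_i\ge u_i+(u_j+\beta_j-u_i)_+$ for $i\le j$. Sum over $i$ and compare with (3). ∎

**Publishing earlier in `H-Prop`.** Fix the delays, the latencies and the sampled attestor. Let $t_1<\dots<t_m$ be the arrival times of the listed blocks at that attestor. Let $\pi_i$ be the conditional probability that $B_i$ is confirmed, so that $P_i$ earns $\pi_iV(\delta_i)$ in conditional expectation.

**Lemma 4.** *Let $\pi_i'$ be the value of $\pi_i$ when $P_i$ alone publishes $d$ earlier, where $0\le d\le\delta_i$.*

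*(a) If $B_i$ is listed in position $r$, then*
$$\pi_i'-\pi_i\ge\frac{w_r}{W_m}\sum_{r'<r}w_{r'}\,\mathbf 1\{t_r-t_{r'}<d\}.$$

*(b) In all cases, $\pi_i'\ge\pi_i$.*

*(c) If $B_i$ is not listed and $d=\delta_i$, then $\pi_i'\ge w_{m+1}/W_{m+1}$.*

*Proof.* The deviation does not affect the eligibility or the arrival times of other blocks.

(a) The set of listed blocks is unchanged. If $B_i$ overtakes $N$ of them, its weight grows by
$$w_{r-N}-w_r=\sum_{r'=r-N}^{r-1}w_{r'}w_{r'+1}\ge w_r\sum_{r'=r-N}^{r-1}w_{r'}.$$

(b) By (a), we need only consider an unlisted block with $\pi_i>0$. Then $m=0$ and $B_i$ is eligible. After the deviation, either $B_i$ is the only listed block, or the list is still empty and the eligible set is the same.

(c) A prompt block reaches every attestor, so it joins a list that now has length $m+1$. ∎

### 4.3 Equilibrium Analysis

#### 4.3.1 Homogeneous Setting

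We first record that `H-Prop` retains the guarantee of [1] once $k$ is large.

**Theorem 1.** *Suppose all proposers have the same density, supported in $[0,1]$, and $W_k\ge16c$. Then $(0,\dots,0)$ is a Nash equilibrium under `H-Prop`, in continuous time and on every grid.*

*Proof Intuition.* Split the window into about $1/\delta$ cells. A proposer who waits $\delta$ falls behind everyone in its cell. Under harmonic weights, this costs more than the waiting gains. The proof is in Appendix A.1.

#### 4.3.2 Heterogeneous Setting

**Theorem 2 (Lower bound).** *Let $\zeta>0$, and let $\ell\in S^\zeta$ with $0<\ell\le1-\zeta$. Take any anonymous monotone order-based rule with retention at least $\theta$, and any $n$ and $\mathsf K$. There are uniform latency densities, supported in $[0,\ell+\zeta]$, for which $\Gamma^\zeta$ has a Nash equilibrium with*
$$D\ \ge\ \max\Big\{\frac{\theta\ell}k,\ \frac{\theta c\ell-\ln(1+\theta c\ell)}{c\,H_k}\Big\}.$$
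*For these densities, the bound holds in every coarse correlated equilibrium without forfeits.*

*Proof.* Choose $j$ to maximize $G_j$, and apply Lemma 3 to $\mathcal I_j$. Lemma 1 gives $H_kG_j\ge\varphi(\theta c\ell)$. Also $G_r\ge c\ell b_r$ for every $r$, so $G_j\ge c\ell\theta/k$. ∎

The hard instances need no proposer near the deadline. Any fixed gap $\ell>0$ forces delay $\Omega(1/\log k)$.

For concrete values, take the grid of [1] and $\ell=1-\zeta$. Suppose we require $D\le0.01$, which is 40 ms in Ethereum. Theorem 2 gives:

| $c$ | Retention | Proposers needed |
|---|---|---|
| $1$ | $1$ | more than $10^{12}$ |
| $1$ | $1/2$ | more than $5000$ |
| $0.12$ | $1$ | more than $100$ |

**Theorem 3 (Upper bound).** *Fix $c>0$, let $k$ be sufficiently large, and let $0\le\zeta\le(\ln k)^{-4}$. For all $n$, $\mathsf K$ and all densities supported in $[0,1]$, every correlated equilibrium of $\Gamma^\zeta$ under `H-Prop` satisfies*
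$$D\le\frac\kappa{\ln k}+O_c\Big(\frac{\ln\ln k}{(\ln k)^2}\Big).$$
*The slot is missed with probability at most $(1+c)/k$.*

*Proof Intuition.* Let $z$ be the rate at which lottery weight arrives around time $t$. By publishing slightly earlier, a proposer raises its confirmation probability at relative rate $z$ and loses value at relative rate $c/V(\delta)$. So delayed blocks should arrive where $z\le c/V(\delta)$. Since $\delta\le t$, the total weighted delay should be at most $\int_0^1\frac{ct}{1+ct}dt=\kappa$, out of a total weight of about $\ln k$. The proof, based on Lemmas 2 and 4, is in Appendix A.2.

Let $D_k^*(\theta)$ be the infimum, over anonymous monotone order-based rules with retention at least $\theta$, of the worst-case $D$. The worst case is over densities supported in $[0,1]$ and Nash equilibria of $\Gamma^\zeta$.

**Corollary 1.** *Fix $c>0$ and let $0<\zeta\le(\ln k)^{-4}$. For every fixed $\theta\in(0,1]$, we have $D_k^*(\theta)=\Theta(1/\ln k)$ as $k\to\infty$. Moreover,*
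$$\lim_{k\to\infty}D_k^*(1)\ln k=1-\frac{\ln(1+c)}c.$$

*Proof.* Combine Theorem 2, for $\ell=1-\zeta$, with Theorem 3. ∎

## 5 Further Discussion

In this section the rule, $\zeta$, $\ell$ and $\theta$ are as in Theorem 2. We put $x=\theta c\ell$ and take $G_j$ from Lemma 3.

Proposers are normally sampled at random, so one might hope that hard committees are rare. They need not be.

**Proposition 1 (Random committees).** *There is a population of fast and slow validators with the following property. If $k$ proposers are drawn from it independently, and each committee plays any equilibrium of its game $\Gamma^\zeta$ without forfeits, the expected delay is at least $\varphi(x)/(c(3+\ln k))$.*

*Proof.* Split $(0,\zeta)$ into $2N$ equal intervals. With probability $p$, a validator is fast and uses a uniformly chosen interval among the lower $N$. Otherwise it is slow and uses a uniformly chosen one among the upper $N$, shifted by $\ell$.

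Given that $j\ge1$ proposers are fast, the $k$ intervals are distinct with probability at least $1-k^2/N$. The committee is then an instance $\mathcal I_j$, up to relabelling. By Lemma 3, the expected delay is at least $(1-k^2/N)\,\bar G(p)/c$, where
$$\bar G(p)=\sum_{j=1}^k\binom kjp^j(1-p)^{k-j}G_j.$$
By Lemma 1, $\int_0^1\bar G(p)\frac{dp}p=\sum_jG_j/j\ge\varphi(x)$.

For $p\le1/k$, a termwise comparison using $(1-1/k)^{-(k-1)}\le e$ gives $\bar G(p)\le ekp\,\bar G(1/k)$. The integral is thus at most $(e+\ln k)\max_p\bar G(p)$. Choose the maximizing $p$ and take $N$ large. ∎

A vote in `2-Prop` names only the first block received. If votes stay this short, adding proposers cannot drive the delay to zero.

**Proposition 2 (Short ballots).** *Let $1\le q<k$. Suppose the rule uses, from each ballot, only the set of blocks and the ordered first $q$ entries. Then Theorem 2 holds with the bound $D\ge\varphi(x/2)/(cH_q)$.*

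*Proof.* By anonymity, $u_r$ and $b_r$ are constant for $r>q$. Hence $G_k\ge\sum_{r>q}\beta_r$. If this sum is at least $x/2$, use $\mathcal I_k$ and the inequality $x/2\ge\varphi(x/2)$. Otherwise $\sum_{r\le q}\beta_r\ge x/2$. Lemma 1, applied to the first $q$ positions, then gives some $j\le q$ with $G_j\ge\varphi(x/2)/H_q$. ∎

The grid enters Lemma 3 only to make the ballots unanimous and to guarantee that an equilibrium exists. Call a rule *strongly monotone* if it satisfies two conditions:

- $\sum_ru_r=1$;
- $P_i$ earns at least $u_r+c\delta_ib_r$ whenever $B_i$ is among the first $r$ blocks on every ballot.

Both `2-Prop` and `H-Prop` have this property.

**Proposition 3 (Continuous time).** *For a strongly monotone rule, every coarse correlated equilibrium of $\Gamma^0$ or $\Gamma^\zeta$ on $\mathcal I_j$ satisfies $cD\ge G_j$, even if proposers forfeit.*

*Proof.* Total expected payments are at most $1+cD$, which is (3). By strong monotonicity, the two deviations in Lemma 3 secure the same amounts as before. ∎

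In particular, every equilibrium of `2-Prop` on $\mathcal I_1$ has $D\ge\ell/2$. So the observation in [1] that only a very slow rival invites delay does not extend to all unimodal densities. This is consistent with the computations there, which use widely spread Gamma densities.

**Limitations.** Our lower bounds are worst-case statements, and their instances have very little jitter. They do not cover non-monotone or identity-dependent rules, or rules that read timestamps or block values. Theorem 3 is asymptotic and does not establish good performance for small committees. We do not study collusion or strategic attestors.

## 6 Related Work

**Timing Games and Their Mitigation.** The profitability of delay was studied by Öz et al. [2] and Schwarz-Schilling et al. [3]. The closest work is [1], to which we owe the model and the idea of rewarding concurrent proposers by arrival order. Alpturer, Babel and Saraf [4] obtain prompt equilibria in responsive protocols through rewards that fall with the round duration reported by validators. Their mechanism uses measured durations, so it lies outside Definition 2.

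**Multiple Proposers.** Abraham et al. [5] select among several leaders by a hidden random priority. In their computed equilibria, extra leaders reduce failures, but leaders still delay. Moallemi et al. [6] study where concurrent proposers choose to locate. We know of no earlier bounds on the best worst-case delay that order-based rules can achieve with $k$ proposers.

**Rank-order Games.** Park and Smith [7] and Anderson, Smith and Park [8] characterize equilibria of timing games whose payoffs depend on both time and rank. The first-order balance in our intuition for Theorem 3 is familiar from this literature. Nutz and Zhang [9] design rank rewards that minimize completion time in a mean field effort game. Drugov and Ryvkin [10] design prizes for identical agents that are robust to an unknown noise distribution. Their optimal prizes are asymptotically logarithmic in rank, whereas our agents are heterogeneous and our weights are inversely proportional to rank.

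**Techniques.** Summing deviation inequalities over players is the smoothness method of Roughgarden [11]. Randomized deviations are standard in that method [12]. A lottery based on harmonic positional scores was used by Boutilier et al. [13] to bound distortion in voting.

## 7 Conclusion

On fine grids, anonymous monotone order-based rules with fixed positive retention can reduce the worst-case delay to $\Theta(1/\log k)$ and no further. When authors keep their whole block, a harmonic lottery attains the optimal constant $1-\ln(1+c)/c$. Two questions remain open: the exact constant for retention below 1, and whether the lower bound survives without monotonicity.

## References

[1] Rasheed M, P. Desai, S. Gujar. Let Leaders Play Games: Improving Timing in Leader-based Consensus. arXiv:2602.11147, 2026.

[2] B. Öz, B. Kraner, N. Vallarano, B. S. Kruger, F. Matthes, C. J. Tessone. Time Moves Faster When There is Nothing You Anticipate: The Role of Time in MEV Rewards. DeFi Workshop, 2023.

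[3] C. Schwarz-Schilling, F. Saleh, T. Thiery, J. Pan, N. Shah, B. Monnot. Time is Money: Strategic Timing Games in Proof-of-Stake Protocols. arXiv:2305.09032, 2023.

[4] K. Alpturer, K. Babel, A. Saraf. Timing Games in Responsive Consensus Protocols. arXiv:2510.25144, 2025.

[5] I. Abraham, K. Alpturer, P. Garimidi, J. Neu, T. Roughgarden, E. N. Tas. Beyond Leaderless: Randomized Consensus Against Mobile Crashes. arXiv:2611.01323, 2026.

[6] C. C. Moallemi, M. M. Pai, D. Robinson, C. Schlegel. The Geography of (Concurrent) Block Proposing. arXiv:2610.18812, 2026.

[7] A. Park, L. Smith. Caller Number Five and Related Timing Games. *Theoretical Economics* 3, 2008.

[8] A. Anderson, L. Smith, A. Park. Rushes in Large Timing Games. *Econometrica* 85(3), 2017.

[9] M. Nutz, Y. Zhang. A Mean Field Competition. *Mathematics of Operations Research*, 2019.

[10] M. Drugov, D. Ryvkin. Robust Tournaments. arXiv:2507.16348, 2025.

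[11] T. Roughgarden. Intrinsic Robustness of the Price of Anarchy. *Journal of the ACM* 62(5), 2015.

[12] V. Syrgkanis, É. Tardos. Composable and Efficient Mechanisms. STOC, 2013.

[13] C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. D. Procaccia, O. Sheffet. Optimal Social Choice Functions: A Utilitarian View. *Artificial Intelligence* 227, 2015.

## A Main Proofs

### A.1 Proof of Theorem 1

Let $F$ be the common distribution function, and let all rivals of $P_1$ be prompt. Their blocks are then always listed. Define
$$g(p)=\frac k{W_k}\,\mathbb E\,\frac1{N+s+1},\qquad N\sim\mathrm{Bin}(k-1,p).$$
Then $\int_0^1g=1$. Playing 0 earns $1/k$. Playing $\delta>0$ earns at most $V(\delta)I/k$, where
$$I=\int g(F(t+\delta))\,dF(t).$$
It suffices to show that $I\le1/(1+c\delta)$.

Let $N'\sim\mathrm{Bin}(k-2,p)$ and $\gamma=W_k/4$. Since $N'$ is stochastically smaller than $N$, Jensen's inequality gives
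$$-g'(p)=\frac{k(k-1)}{W_k}\,\mathbb E\,\frac1{(N'+s+1)(N'+s+2)}\ge\frac{k(k-1)}{2W_k}\Big(\mathbb E\,\frac1{N+s+1}\Big)^2\ge\gamma\,g(p)^2.$$
So $(\ln g)'\le-\gamma g$. For $0\le p_1\le p_2\le1$ and $\mu=\int_{p_1}^{p_2}g$, it follows that
$$(p_2-p_1)\,g(p_2)\le\int_{p_1}^{p_2}g(p)\exp\Big(-\gamma\int_p^{p_2}g\Big)dp=\frac{1-e^{-\gamma\mu}}\gamma.\tag{4}$$

Divide the window into $T=\lceil1/\delta\rceil\le2/\delta$ equal cells. If $t$ lies in a cell with right endpoint $t'$, then $g(F(t+\delta))\le g(F(t'))$. Apply (4) to the image of each cell under $F$. The resulting values of $\mu$ sum to 1, so concavity gives
$$I\le\frac{1-e^{-\gamma/T}}{\gamma/T}\le\frac1{1+\gamma/(2T)}\le\frac1{1+W_k\delta/16}\le\frac1{1+c\delta}.$$
The second step uses $e^{-a}\ge(2-a)/(2+a)$ for $a\ge0$. ∎

### A.2 Proof of Theorem 3

Fix a correlated equilibrium. Expectations are over the delays, the latencies and the sampled attestor. Put
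$$L=\ln k,\qquad\eta=L^{-3},\qquad M=\lceil k/L^3\rceil,$$
and let $\Delta$ be the least element of $S^\zeta$ that is at least $L^{-2}$. Define $y(\delta)=(\delta-\Delta)_+$ and $D'=\mathbb E\sum_i\pi_i\,y(\delta_i)$. Then $D\le D'+\Delta$ and $\Delta=O(L^{-2})$.

**Step 1: the list is rarely short.** The equilibrium utilities sum to at most $1+c$, and no proposer gains by always playing 0. There are $k-m$ unlisted blocks, so Lemma 4(c) gives
$$\mathbb E\Big[(k-m)\frac{w_{m+1}}{W_{m+1}}\Big]\le1+c.$$
In particular, $\Pr[m=0]\le(1+c)/k$. A missed slot requires $m=0$, which proves the last claim of the theorem. Since $W_k\le L$, the same inequality gives
$$\Pr[m<M]\le\frac{(1+c)(M+s)W_k}{k-M}=O_c(L^{-2}).\tag{5}$$

**Step 2: weighted deviations.** For every deviation $\sigma$ and every bounded measurable $\psi\ge0$,
$$\mathbb E\big[\psi(\delta_i)\big(U_i(\sigma(\delta_i),\delta_{-i})-U_i(\delta)\big)\big]\le0.\tag{6}$$
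To see this, apply Definition 1 to the deviation that uses $\sigma$ only when $\psi(\delta_i)>\lambda$, and integrate over $\lambda>0$.

Fix $d\in S^\zeta$ with $d\le\Delta$. Let $\sigma(\delta)=\delta-d$ for $\delta\ge\Delta$, and $\sigma(\delta)=\delta$ otherwise. Let $\pi_i^d$ be the value of $\pi_i$ after this deviation. Choose
$$\psi(\delta)=\frac{y(\delta)V(y(\delta))}{V(\sigma(\delta))}.$$
Write $y=y(\delta_i)$. Since $\sigma(\delta_i)\ge y$ and $V(\delta_i)\le V(\sigma(\delta_i))+cd$,
$$\psi(\delta_i)\big(\pi_i^dV(\sigma(\delta_i))-\pi_iV(\delta_i)\big)\ge yV(y)(\pi_i^d-\pi_i)-cd\,\pi_iy.$$
Summing (6) over $i$ therefore gives
$$\mathbb E\sum_iy(\delta_i)V(y(\delta_i))\,(\pi_i^d-\pi_i)\le cd\,D'.\tag{7}$$

**Step 3: a random step size.** Let $\xi$ be an independent exponential variable with mean $\eta$. Let $d$ be $\min(\xi,\Delta)$, rounded up to $S^\zeta$. Then $d\le\Delta$ and $\mathbb E\,d\le\eta+\zeta$. Also, for every $t\ge0$,
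$$\Pr[d>t]\ge e^{-t/\eta}-e^{-\Delta/\eta}.$$

For the listed block in position $r$, let $y_r$ be its value of $y$. Then $y_r\le t_r$, because a block cannot arrive before it is published. Define $z_r$ as in Lemma 2. By Lemma 4(a), this block's gain in confirmation probability, averaged over $d$, is at least
$$\frac{w_r}{W_m}\big(\eta z_r-W_ke^{-\Delta/\eta}\big).$$
By Lemma 4(b), unlisted blocks contribute nonnegatively to (7). Define
$$Q=\frac1{cW_m}\sum_{r\le m}w_ry_rV(y_r)z_r\ \ge0,$$
with $Q=0$ when $m=0$. Average (7) over $d$, use $y_rV(y_r)\le1+c$, and divide by $c\eta$:
$$\mathbb E\,Q\le\Big(1+\frac\zeta\eta\Big)D'+\frac{(1+c)W_ke^{-\Delta/\eta}}{c\eta}\le\Big(1+\frac1L\Big)D'+O_c\Big(\frac{L^4}k\Big).\tag{8}$$
The last step uses $\zeta\le L^{-4}$ and $\Delta/\eta\ge L$.

**Step 4: combining the bounds.** We have $1/(\eta s)\le1/L$. On the event $m\ge M$, Lemma 2 therefore gives
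$$2\sum_i\pi_i\,y(\delta_i)\le Q+\frac{\kappa+O_c(1/L)}{W_M}.$$
On the complementary event, the left side is at most 2. Take expectations and apply (5) and (8):
$$\Big(1-\frac1L\Big)D'\le\frac{\kappa+O_c(1/L)}{W_M}+O_c(L^{-2}).$$
Finally,
$$W_M\ge\ln\frac{M+s+1}{s+1}\ge L-7\ln L-O(1).$$
Hence $D\le D'+\Delta\le\kappa/L+O_c(L^{-2}\ln L)$. ∎
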